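\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Convergence Proof for Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of the Iterative Federated Clustering Algorithm (IFCA) of Ghosh, Chung, Yin and Ramchandran. Their main theorem states that, for strongly convex and smooth losses, one round of IFCA contracts the estimation error up to a statistical error floor. We give a one-page proof that consists of a deterministic inequality, a bound on the mean of its remainder, and one application of Markov's inequality. The proof uses no concentration bound for the sizes of the estimated clusters. It yields the full theorem with a smaller error floor, and without the original conditions on the sample size, the cluster sizes and the separation. For the Gaussian linear model, we replace the random matrix estimates of the original analysis by a scalar chi-squared bound. In that model we also show that the original statement needs a balance condition on the clusters, and we prove the corrected statement.
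\end{abstract}

\section{Introduction}\label{sec:intro}

The users of a federated learning system often fall into a few groups, each with its own data distribution. One would like to train a model for each group without being told who belongs where. The \emph{Iterative Federated Clustering Algorithm} (IFCA) of \citet{ghosh} does this by alternating two steps: every worker selects the model with the smallest loss on its data, and every model takes a gradient step using the workers that selected it.

\citet{ghosh} show that, from a good starting point, each round reduces the error by a fixed factor up to an error floor. They treat a linear model as a warm-up (their Theorem~1) and then general strongly convex losses (their Theorem~2, which we call the main theorem). The proof of the main theorem separates the correctly assigned workers from the others and, with $k$ clusters, controls $k+2$ events. Hoeffding's inequality shows that the correctly assigned workers are numerous. Further events bound the noise in their gradients, the noise coming from each of the other $k-1$ clusters, and the number of misassigned workers. The failure probability is then divided among these events.

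In this paper we show that one event is enough. The proof rests on two observations.

First, \emph{there is no need to show that many workers are assigned correctly}. Let $p$ be the fraction of workers in the smallest cluster. The theorem only claims progress proportional to $p$. If a fraction $A$ of a cluster selects wrong models, the progress falls short of this target by at most a multiple of $pA$, which we move into the error floor. If each wrong model is selected with probability at most $q$, then $\E[pA]\le p(k-1)q\le q$, because $p\le 1/k$. Thus the factor $p$ pays for the union bound over the models.

Second, \emph{the gradient noise does not have to be sorted by cluster}. After each gradient is centered at its own mean, the noise from all the workers is one sum of orthogonal terms, whatever the assignment is.

With these observations, the Hoeffding step, the analysis of a random step size, the cluster-by-cluster noise bounds and the division of the failure probability all disappear. So do the lower bounds on the sample size and on $p$ that the Hoeffding step required, and one of the three terms of the error floor. We keep two elementary ingredients of the original proof: Chebyshev's inequality for comparing two losses, and the contraction of a gradient step. Appendix~\ref{prf:main} proves both and contains the whole argument. It can be read independently of the other appendices.

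We also shorten the analysis of the linear model. There the original sample size condition makes every assignment correct with high probability, so the gradients of misassigned workers never have to be estimated. What remains involves a sample covariance matrix applied to one fixed vector, for which a scalar chi-squared bound suffices. The original linear theorem is false for very unbalanced clusters, and Section~\ref{sec:linear} says exactly what we prove in its place.

\paragraph*{Notation}
Throughout, $[r]=\{1,\ldots,r\}$ and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide constant factors, and in a hypothesis $x\gtrsim y$ the factor is taken large enough. A failure probability of $1/\poly(m)$ means $m^{-C}$, where the constant $C$ can be made arbitrarily large by enlarging these factors.

\section{Related Work}\label{sec:related}

The closest work is \citet{ghosh}. The algorithm, the statistical setting and the form of the results are theirs, and we number our theorems and corollaries to match. A similar algorithm was proposed independently by \citet{mansour}, with generalization bounds in place of convergence rates. We are not aware of an earlier simplification of the proof of the main theorem.

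\subsection{Clustered Federated Learning}
Later analyses mostly change the algorithm or the setting. \citet{tao} study IFCA with robust aggregation and keep conditions of the original type on the sample size, the cluster sizes and the separation. \citet{biswas} analyze a decentralized variant. \citet{harsh} propose a different algorithm that needs no good initialization, and obtain a slower statistical rate. \citet{toso} adapt the linear analysis to system identification. They note that their sample size condition gives correct assignments with high probability, and they use a separate step size for each cluster; both points reappear in Section~\ref{sec:linear}. \citet{sinha} give a short convergence argument for two linear clusters with exact population losses, a setting with no sampling error.

\subsection{Latent Variable Problems}
Viewing an iteration as a population contraction plus a sampling error is standard for mixture models \citep{bwy}, as is the use of fresh samples in each round \citep{yi}. \citet{su} dispense with fresh samples in federated mixed regression, by a uniform bound on the clustering error that is based on VC dimension. That is a harder problem than the one considered here. Our inequality for a gradient step is textbook material \citep{nesterov}, and the rotation in Appendix~\ref{prf:linear} is the first step of the classical Bartlett decomposition of a Wishart matrix.

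\section{Problem Formulation}\label{sec:formulation}

There are $m$ workers, divided into $k\ge2$ nonempty clusters $S_1^*,\ldots,S_k^*$ that are unknown to the algorithm. We write $c(i)$ for the cluster of worker $i$. All data points are independent, and those of worker $i$ have distribution $\D_{c(i)}$. Given a loss $f(\theta;z)$ with $\theta\in\R^d$, define
\[
F^j(\theta)=\E_{z\sim\D_j}f(\theta;z),\qquad
\theta_j^*=\operatorname*{argmin}_{\theta}F^j(\theta),\qquad
F_i(\theta;Z)=\frac1{|Z|}\sum_{z\in Z}f(\theta;z),
\]
where $Z$ is a batch of data of worker $i$. The task is to estimate $\theta_1^*,\ldots,\theta_k^*$. Set
\[
p_j=\frac{|S_j^*|}{m},\qquad p=\min_j p_j,\qquad
\Delta=\min_{j\ne l}\|\theta_j^*-\theta_l^*\|,
\]
and assume $\Delta>0$. Since the $p_j$ sum to one, $p\le1/k$.

\section{Algorithm}\label{sec:algo}

We study the version of IFCA that \citet{ghosh} analyze, with gradient averaging, full participation and fresh samples. In each round, worker $i$ uses two new disjoint batches $\widehat Z_i$ and $Z_i$ of $n'$ points each. From the current models $\theta_1,\ldots,\theta_k$ and a step size $\gamma$, the round computes
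\begin{equation}\label{eq:update}
\widehat c(i)\in\operatorname*{argmin}_{j\in[k]}F_i(\theta_j;\widehat Z_i),
\qquad
\theta_j^+=\theta_j-\frac{\gamma}{m}\sum_{i:\,\widehat c(i)=j}\nabla F_i(\theta_j;Z_i).
\end{equation}
Ties are resolved by any rule that does not use the batches $Z_i$. In statements about one round we condition on the past, so the $\theta_j$ are deterministic. We write $e_j=\theta_j-\theta_j^*$ and $e_j^+=\theta_j^+-\theta_j^*$. The models after $t$ rounds are denoted by $\theta_j^{(t)}$, and their largest error by $E_t=\max_j\|\theta_j^{(t)}-\theta_j^*\|$.

\section{Theoretical Guarantees}\label{sec:theory}

Section~\ref{sec:linear} treats the linear model, and Section~\ref{sec:convex} contains the main theorem. In each case we state a bound for one round and then a bound for the whole run.

\subsection{Linear Models with Squared Loss}\label{sec:linear}

Here a data point of cluster $j$ is a pair $(x,y)$ with $y=\langle x,\theta_j^*\rangle+\epsilon$, where $x\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. The loss is $f(\theta;x,y)=(y-\langle x,\theta\rangle)^2$, and $\rho=\Delta^2/\sigma^2$.

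\begin{assumption}\label{asm:linear}
For some $\alpha_0\in(0,\frac12)$ we have $E_0\le(\frac12-\alpha_0)\Delta$, and
\[
n'\gtrsim\Big(\frac{\rho+1}{\alpha_0\rho}\Big)^2\log m,\qquad
d\gtrsim\log m,\qquad pmn'\gtrsim d,\qquad
\Delta\gtrsim\sigma\sqrt{\frac{d}{pmn'}}.
\]
\end{assumption}

\begin{assumption}\label{asm:balance}
There is a constant $\beta\in[1,3)$ with $\max_jp_j\le\beta p$. The factor hidden in $pmn'\gtrsim d$ may depend on $\beta$.
\end{assumption}

Assumption~\ref{asm:linear} follows from Assumptions~1 and~2 of \citet{ghosh}. Assumption~\ref{asm:balance} is not in that paper, and we explain below why a condition of this kind is necessary.

\begin{theorem}\label{thm:linear}
In the linear model, let $pmn'\ge d$ and $\max_j\|e_j\|\le(\frac12-\alpha)\Delta$ with $0<\alpha<\frac12$. Put $\tau=\frac{\alpha\rho}{\rho+1}$. With probability at least $1-2mk\exp(-n'\tau^2/8)-4k\exp(-d/8)$, for all $j\in[k]$ and all $\gamma>0$,
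\begin{equation}\label{eq:twosided}
\big\|e_j^+-(1-2\gamma p_j)e_j\big\|\le5\gamma\sqrt{\frac{p_jd}{mn'}}\,\big(\|e_j\|+\sigma\big).
\end{equation}
In particular, if Assumptions~\ref{asm:linear} and~\ref{asm:balance} hold, $\alpha\ge\alpha_0$ and $\gamma=\frac1{(1+\beta)p}$, then with probability at least $1-1/\poly(m)$, for all $j\in[k]$,
\begin{equation}\label{eq:half}
\|e_j^+\|\le\frac12\|e_j\|+\frac52\,\sigma\sqrt{\frac{d}{pmn'}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{prf:linear}. For comparison, Theorem~1 of \citet{ghosh} asserts that, for $\gamma=c_1/p$ and universal constants $c_1,\ldots,c_4$,
\begin{equation}\label{eq:oldlinear}
\|e_j^+\|\le\frac12\|e_j\|+c_2\frac{\sigma}{p}\sqrt{\frac d{mn'}}+c_3\exp(-c_4\tau^2n').
\end{equation}
This follows from \eqref{eq:half}, but our hypotheses differ from the printed ones in two places. The first is $\alpha\ge\alpha_0$. The original proof also relies on this, since it uses the lower bound on $n'$ with $\alpha$ in place of $\alpha_0$. It costs nothing along a run of the algorithm (Appendix~\ref{prf:corlinear}).

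The second is the balance condition, without which \eqref{eq:oldlinear} is false. Take $k=2$, $p_1=\frac15$, $p_2=\frac45$, $\theta_1^*=0$, $\sigma=\Delta=1$ and $\alpha=\alpha_0=\|e_1\|=\|e_2\|=\frac14$. Fix any $\gamma>0$. Since
\[
4(1-2\gamma p_1)-(1-2\gamma p_2)=3,
\]
some $j$ has $|1-2\gamma p_j|\ge\frac35$. Fix a large $m$ and $d\gtrsim\log m$, and let $n'\to\infty$, so that all the original assumptions hold. By \eqref{eq:twosided}, $\|e_j^+\|\ge\frac3{20}-o(1)$ with probability at least $\frac12$, while the right side of \eqref{eq:oldlinear} tends to $\frac18<\frac3{20}$. The original proof treats the counterpart of $1-2\gamma p_j$ as nonnegative, which fails for a large cluster.

If cluster $j$ is allowed its own step size $1/(2p_j)$, then \eqref{eq:twosided} gives \eqref{eq:half} without Assumption~\ref{asm:balance}.

\begin{corollary}\label{cor:linear}
Let Assumptions~\ref{asm:linear} and~\ref{asm:balance} hold, let $\gamma=\frac1{(1+\beta)p}$, and let $10\sigma\sqrt{d/(pmn')}\le\varepsilon<\Delta$. For $T=\lceil2+\log_2\frac{\Delta}{4\varepsilon}\rceil$, we have $E_T\le\varepsilon$ with probability at least $1-T/\poly(m)$.
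\end{corollary}

The proof is in Appendix~\ref{prf:corlinear}.

\subsection{Strongly Convex Loss Functions}\label{sec:convex}

We now drop the linear model and Assumptions~\ref{asm:linear} and~\ref{asm:balance}. In particular, the cluster sizes are arbitrary.

\begin{assumption}\label{asm:convex}
Each $F^j$ is $\lambda$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

We use this assumption through the Lipschitz bound and the usual inequalities
\[
\frac\lambda2\|\theta'-\theta\|^2\le F^j(\theta')-F^j(\theta)-\langle\nabla F^j(\theta),\theta'-\theta\rangle\le\frac L2\|\theta'-\theta\|^2 ,
\]
which also show that $\lambda\le L$.

\begin{assumption}\label{asm:var}
For all $\theta$ and $j$, if $z\sim\D_j$, then $f(\theta;z)$ has variance at most $\eta^2$.
\end{assumption}

\begin{assumption}\label{asm:gradvar}
For all $\theta$ and $j$, if $z\sim\D_j$, then $\nabla f(\theta;z)$ has mean $\nabla F^j(\theta)$ and satisfies $\E\|\nabla f(\theta;z)-\nabla F^j(\theta)\|^2\le v^2$.
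\end{assumption}

These are Assumptions~3--5 of \citet{ghosh}, where the unbiasedness of the gradient is implicit.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:convex}--\ref{asm:gradvar} hold, let $\gamma=1/L$, and let $\max_l\|e_l\|\le(\frac12-\alpha)\sqrt{\lambda/L}\,\Delta$ with $0<\alpha<\frac12$. For every $j\in[k]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|e_j^+\|\le\Big(1-\frac{p\lambda}{2L}\Big)\|e_j\|+\frac{b(\alpha)}{\delta},
\qquad\text{where}\quad
b(\alpha)=\frac{v}{L\sqrt{mn'}}+\frac{5\eta^2}{\alpha^2\lambda^2\Delta^3n'}.
\]
\end{theorem}

The proof is in Appendix~\ref{prf:main}. Theorem~2 of \citet{ghosh} has the contraction factor $1-\frac{p\lambda}{8L}$ and an error floor of order
\begin{equation}\label{eq:oldfloor}
\frac{v}{\delta L\sqrt{pmn'}}+\frac{\eta^2}{\delta\alpha^2\lambda^2\Delta^4n'}+\frac{v\eta k^{3/2}}{\delta^{3/2}\alpha\lambda L\Delta^2\sqrt m\,n'}.
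\end{equation}
It also assumes $\max_j\|\theta_j^*\|\lesssim1$, together with lower bounds on $n'$, $p$ and $\Delta$ (their Assumption~6). The bound on the norms gives $\Delta\lesssim1$, hence $\Delta^{-3}\lesssim\Delta^{-4}$. So $b(\alpha)/\delta$ is at most a constant times the first two terms of \eqref{eq:oldfloor}, and Theorem~\ref{thm:main} implies the original theorem in full.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{asm:convex}--\ref{asm:gradvar} hold and let $\gamma=1/L$. For an integer $T\ge1$ and $\delta\in(0,1)$, put $\varepsilon_T(\alpha)=\frac{4kTL}{p\lambda\delta}\,b(\alpha)$. Suppose that for some $\alpha_0\in(0,\frac14]$,
\begin{equation}\label{eq:sep}
E_0\le\Big(\frac12-\alpha_0\Big)\sqrt{\frac\lambda L}\,\Delta
\qquad\text{and}\qquad
\varepsilon_T(\alpha_0)\le\frac14\sqrt{\frac\lambda L}\,\Delta .
\end{equation}
Then, with probability at least $1-\delta$,
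\[
E_T\le\max\Big\{\frac\Delta2\exp\Big(-\frac{p\lambda T}{4L}\Big),\ \varepsilon_T(1/4)\Big\}.
\]
\end{corollary}

The proof is in Appendix~\ref{prf:cormain}. There we also deduce Corollary~2 of \citet{ghosh}: under its assumptions, $T=\lceil\frac{8L}{p\lambda}\log\frac{2\Delta}{\varepsilon}\rceil$ rounds give $E_T\le\varepsilon$ with probability at least $1-\delta$, where
\begin{equation}\label{eq:final}
\varepsilon\lesssim\frac{vkL\log(mn')}{p^2\lambda^2\delta\sqrt{mn'}}+\frac{\eta^2L^2k\log(mn')}{p^2\lambda^4\delta\Delta^3n'}+\frac{\Delta}{mn'}.
\end{equation}
Each of these terms is at most a constant times the corresponding term of the original bound.

\section{Conclusions and Future Work}

The main convergence theorem for IFCA follows from a first moment bound on a single remainder, once the workers that a cluster loses are charged to the error floor. The linear model needs only a scalar chi-squared bound. Like the original proofs, ours use fresh samples and a good initialization. It would be interesting to find an equally short argument when the same data are reused in every round.

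\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:linear}}\label{prf:linear}

We use one standard tail bound \citep[Example~2.11]{wainwright}: if $U\sim\chi^2_N/N$, then
\begin{equation}\label{eq:chi}
\Prob(|U-1|\ge t)\le2\exp(-Nt^2/8)\qquad\text{for }0<t\le1.
\end{equation}

\paragraph{All assignments are correct.}
Here $F^l(\theta)=\|\theta-\theta_l^*\|^2+\sigma^2$, and $\|\theta_j-\theta_l^*\|\ge(\frac12+\alpha)\Delta$ for $j\ne l$. Let $M=(\frac14+\alpha^2)\Delta^2+\sigma^2$, so that $\tau M\le\alpha\Delta^2$. Then for $j\ne l$,
\[
F^l(\theta_l)\le M-\alpha\Delta^2\le(1-\tau)M,\qquad
F^l(\theta_j)\ge M+\alpha\Delta^2\ge(1+\tau)M.
\]
Each of the $mk$ ratios $F_i(\theta_j;\widehat Z_i)/F^{c(i)}(\theta_j)$ has law $\chi^2_{n'}/n'$. By \eqref{eq:chi}, they all lie in $(1-\tau,1+\tau)$, except with probability at most $2mk\exp(-n'\tau^2/8)$. In that case every worker has empirical loss below $(1-\tau^2)M$ at its own model and above $(1-\tau^2)M$ at the others, so $\widehat c=c$.

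\paragraph{The update with correct assignments.}
Fix $j$ and let $N=p_jmn'\ge d$. Stack the features and noise variables of the batches $Z_i$, $i\in S_j^*$, into $X\in\R^{N\times d}$ and $\epsilon\in\R^N$. The matrix $W=[X,\,-\epsilon/\sigma]$ has independent standard Gaussian entries. Put $w=(e_j,\sigma)\in\R^{d+1}$. When $\widehat c=c$, the update is
\[
e_j^+=e_j-\frac{2\gamma p_j}{N}X^\top(Xe_j-\epsilon)=e_j-\frac{2\gamma p_j}{N}X^\top Ww .
\]
So $e_j^+-(1-2\gamma p_j)e_j$ consists of the first $d$ coordinates of $-2\gamma p_j\zeta$, where $\zeta=(W^\top W/N-I)w$.

Choose an orthogonal matrix $O$ with first column $w/\|w\|$, and write $WO=[a,B]$ with $a\in\R^N$. This matrix is again standard Gaussian, and $O^\top\zeta=\|w\|\,(\|a\|^2/N-1,\ B^\top a/N)$. Therefore
\[
\frac{\|\zeta\|^2}{\|w\|^2}=(U-1)^2+\frac dN\,UV,\qquad
U=\frac{\|a\|^2}{N}\sim\frac{\chi_N^2}{N},\qquad
V=\frac{\|B^\top a\|^2}{d\|a\|^2}\sim\frac{\chi^2_d}{d}.
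\]
By \eqref{eq:chi}, we have $|U-1|\le\sqrt{d/N}\le1$ and $V\le2$, except with probability at most $4\exp(-d/8)$. Then $\|\zeta\|\le\sqrt{5d/N}\,(\|e_j\|+\sigma)$. Since $2\sqrt5\le5$, a union bound over $j$ and the event $\widehat c\ne c$ proves \eqref{eq:twosided}.

\paragraph{The choice of step size.}
Under Assumption~\ref{asm:balance}, the step size $\gamma=\frac1{(1+\beta)p}$ satisfies
\[
|1-2\gamma p_j|\le\frac{\beta-1}{\beta+1}<\frac12,\qquad
5\gamma\sqrt{\frac{p_jd}{mn'}}\le\frac52\sqrt{\frac d{pmn'}}.
\]
As $pmn'\gtrsim d$, these two quantities sum to at most $\frac12$, and \eqref{eq:half} follows. The failure probability is $1/\poly(m)$ because $k\le m$, $d\gtrsim\log m$ and $n'\tau^2\gtrsim\log m$. \qed

\section{Proof of Corollary~\ref{cor:linear}}\label{prf:corlinear}

Replacing $\alpha_0$ by $\min\{\alpha_0,\frac14\}$ affects only the constants in Assumption~\ref{asm:linear}, so let $\alpha_0\le\frac14$. Let $b_0$ be the last term of \eqref{eq:half}. Assumption~\ref{asm:linear} gives $2b_0\le\Delta/4\le(\frac12-\alpha_0)\Delta$, so the inequality $E_{t+1}\le\frac12E_t+b_0$ preserves the condition $E_t\le(\frac12-\alpha_0)\Delta$. We can therefore apply Theorem~\ref{thm:linear} with $\alpha=\alpha_0$ in $T$ successive rounds. With probability at least $1-T/\poly(m)$, this gives $E_T\le2^{-T}\Delta/2+2b_0\le\varepsilon$. \qed

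\section{Proof of Theorem~\ref{thm:main}}\label{prf:main}

Put $q=\dfrac{4\eta^2}{\alpha^2\lambda^2\Delta^4n'}$. The following lemma is the Chebyshev estimate of \citet[Lemma~3]{ghosh}, modified to record that distant models are selected less often. Its proof is in Appendix~\ref{prf:lemma}.

\begin{lemma}\label{lem:wrong}
If $i\in S_l^*$ and $j\ne l$, then $\Prob(\widehat c(i)=j)\le q\min\{1,\ \Delta/\|\theta_j-\theta_l^*\|\}$.
\end{lemma}

Fix $j$. For each worker let $s_i=\mathbf 1\{\widehat c(i)=j\}$, $g_i=\nabla F^{c(i)}(\theta_j)$ and $r_i=\|\theta_j-\theta^*_{c(i)}\|$. The update \eqref{eq:update} is an average over the workers minus a noise term:
\begin{equation}\label{eq:average}
e_j^+=\frac1m\sum_{i=1}^m\Big(e_j-\frac{s_ig_i}{L}\Big)-\xi,
\qquad
\xi=\frac1{Lm}\sum_{i=1}^ms_i\big(\nabla F_i(\theta_j;Z_i)-g_i\big).
\end{equation}

\paragraph{A deterministic inequality.}
If $i\notin S_j^*$, then $\|g_i\|\le Lr_i$, so the $i$-th term of the average has norm at most $\|e_j\|+s_ir_i$.

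If $i\in S_j^*$, let $h=F^j(\theta_j)-F^j(\theta_j^*)$. Strong convexity gives $\langle g_i,e_j\rangle\ge h+\frac\lambda2\|e_j\|^2$. Smoothness gives $F^j(\theta_j^*)\le F^j(\theta_j-g_i/L)\le F^j(\theta_j)-\|g_i\|^2/(2L)$, that is, $\|g_i\|^2\le2Lh$. Expanding the square, we get $\|e_j-g_i/L\|^2\le(1-\frac\lambda L)\|e_j\|^2$. So the $i$-th term has norm at most $(1-\frac{s_i\lambda}{2L})\|e_j\|$.

Let $A$ be the fraction of the workers in $S_j^*$ that have $s_i=0$. Then
\[
\frac1m\sum_{i\in S_j^*}s_i=p_j(1-A)\ge p-pA.
\]
Apply the triangle inequality to \eqref{eq:average} and use $\frac\lambda{2L}\|e_j\|\le\frac\Delta4$. For every realization of the data, we obtain
\begin{equation}\label{eq:pathwise}
\|e_j^+\|\le\Big(1-\frac{p\lambda}{2L}\Big)\|e_j\|+R,
\qquad
R=\frac\Delta4\,pA+\frac1m\sum_{i\notin S_j^*}s_ir_i+\|\xi\|.
\end{equation}

\paragraph{The mean of the remainder.}
By Lemma~\ref{lem:wrong} and $p\le1/k$,
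\[
\E[pA]\le p(k-1)q\le q,\qquad\text{and}\qquad \E[s_ir_i]\le q\Delta\quad\text{for }i\notin S_j^*.
\]
The assignments are independent of the batches $Z_i$. Given the assignments, the summands of $\xi$ are thus independent and centered, each with second moment at most $v^2/n'$. Hence $(\E\|\xi\|)^2\le\E\|\xi\|^2\le v^2/(L^2mn')$, and
\[
\E R\le\frac54\,q\Delta+\frac v{L\sqrt{mn'}}=b(\alpha).
\]
Since $R\ge0$, Markov's inequality gives $\Prob(R>b(\alpha)/\delta)\le\delta$. With \eqref{eq:pathwise}, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:wrong}}\label{prf:lemma}

Let $r=\|\theta_j-\theta_l^*\|$ and $u=(\frac12-\alpha)\Delta$. Since $\|e_j\|\le u$, we have $r\ge\Delta-u$. Hence $r-u\ge2\alpha\Delta$ and $r+u\ge\max\{r,\Delta\}$. By strong convexity and smoothness at $\theta_l^*$, the difference $G=F_i(\theta_j;\widehat Z_i)-F_i(\theta_l;\widehat Z_i)$ satisfies
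\[
\E G=F^l(\theta_j)-F^l(\theta_l)\ge\frac\lambda2r^2-\frac L2\|e_l\|^2\ge\frac\lambda2(r^2-u^2)\ge\alpha\lambda\Delta\max\{r,\Delta\}.
\]
Its variance is at most $4\eta^2/n'$, and $\widehat c(i)=j$ forces $G\le0$. By Chebyshev's inequality, this has probability at most $q\Delta^2/\max\{r,\Delta\}^2\le q\min\{1,\Delta/r\}$. \qed

\section{Proof of Corollary~\ref{cor:main}}\label{prf:cormain}

Let $\kappa=\frac{p\lambda}{4L}$, $D=\sqrt{\lambda/L}\,\Delta$ and $\varepsilon_*=\varepsilon_T(1/4)$. By \eqref{eq:sep},
\[
\varepsilon_*\le\varepsilon_T(\alpha_0)\le D/4\le(\tfrac12-\alpha_0)D.
\]
Condition on the first $t$ rounds and suppose $E_t\le(\frac12-\alpha_0)D$. Choose $\alpha=\frac14$ if $E_t\le D/4$, and $\alpha=\alpha_0$ otherwise. In both cases $\varepsilon_T(\alpha)\le\max\{E_t,\varepsilon_*\}$. Apply Theorem~\ref{thm:main} to each cluster with failure probability $\delta/(kT)$. With conditional probability at least $1-\delta/T$,
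\[
E_{t+1}\le(1-2\kappa)E_t+\kappa\,\varepsilon_T(\alpha)\le(1-\kappa)\max\{E_t,\varepsilon_*\},
\]
and in particular $E_{t+1}\le(\frac12-\alpha_0)D$. By induction, with probability at least $1-\delta$ we have $E_T\le\max\{(1-\kappa)^TE_0,\ \varepsilon_*\}$. Since $E_0\le\Delta/2$, the corollary follows. \qed

\paragraph{Derivation of \eqref{eq:final}.}
As before we may assume $\alpha_0\le\frac14$. Let $T_0=\lceil\frac{8L}{p\lambda}\log(mn')\rceil$. The second condition in \eqref{eq:sep} holds for all $T\le T_0$ once $\Delta^2mn'$ and $\alpha_0^2\Delta^4n'$ both exceed $K\log^2(mn')$, where $K$ depends only on $k,p,\lambda,L,v,\eta,\delta$. Assumption~6 of \citet{ghosh} contains the first condition in \eqref{eq:sep}, gives $\Delta\lesssim1$, and requires $\Delta\ge\alpha_0^{-2/5}(n')^{-1/5}$ up to unspecified factors of this kind. This suffices, because $\Delta\lesssim1$ makes both quantities at least a constant times $\alpha_0^2\Delta^5n'$.

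Now set $\varepsilon=\varepsilon_{T_0}(1/4)+\frac{2\Delta}{mn'}$, which satisfies \eqref{eq:final}. Since $\frac{2\Delta}{mn'}\le\varepsilon<2\Delta$, the number $T=\lceil\frac{8L}{p\lambda}\log\frac{2\Delta}\varepsilon\rceil$ lies between $1$ and $T_0$. By Corollary~\ref{cor:main}, with probability at least $1-\delta$,
\[
E_T\le\max\Big\{\frac\Delta2\Big(\frac{\varepsilon}{2\Delta}\Big)^2,\ \varepsilon_{T_0}(1/4)\Big\}\le\varepsilon .
\]

\end{document}
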